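\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ET}{\mathsf{E}}
\newcommand{\bmf}{\beta_{\mathrm{MF}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{How far mean-field theory reaches on Hebbian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the zero-field Ising ferromagnet on the Hebbian networks of Agliari and Barra, where each of $V$ nodes holds each of $\lfloor\alpha V\rfloor$ attributes independently with probability $\gamma/(2V^{\theta})$. For $0\le\theta<1$ we prove that the magnetization obeys the quartic Curie-Weiss law in a window around a corrected critical point. The mean-field critical line lies in this window if and only if $\theta\le 1/2$. For $1/2<\theta<1$ the squared magnetization on that line is asymptotic to $3/\bar\rho$, where $\bar\rho$ is the mean number of attributes per node. For $\theta=1$, above the percolation threshold, we find the critical law explicitly, and it stays random in the limit. Still for $\theta=1$, we show that the relaxation time of Glauber dynamics is superpolynomial at every fixed finite temperature. Above the critical temperature it equals $\exp[(\beta/2+o(1))(\log V/\log\log V)^2]$, whereas on sparse Erd\H{o}s-R\'enyi graphs it is $V^{o(1)}$.
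\end{abstract}

\maketitle

In many networks a link records something that two components have in common. Links then come in overlapping cliques, and one would like to know at what level of precision collective behavior starts to depend on this.

Agliari and Barra \cite{AB,BA} proposed a tunable setting for this question, based on a Hebbian kernel with patterns in $\{0,1\}$. It generates weighted random intersection graphs \cite{KSS}, from the fully connected to the sparse, and their replica symmetric analysis gives a Curie-Weiss transition at the inverse of the mean coupling. When the connectivity diverges, this is the leading-order answer expected from general mean-field theorems \cite{BM}.

Finer results are available for other graphs. The critical Curie-Weiss law \cite{EN} extends to sufficiently dense Erd\H{o}s-R\'enyi (ER) graphs \cite{KLS} and to nearly regular expanders of large degree \cite{DM}. Prodromidis and Sly \cite{PS} recently settled the sparse regular and ER cases, finding a random limit in the latter. Mossel and Sly \cite{MS} showed that sparse ER graphs relax in time $V^{o(1)}$ in the whole paramagnetic phase. These sparse results concern locally tree-like graphs. For networks made of cliques, Yoon \emph{et al.}\ \cite{Yoon} derived the critical temperature by belief propagation, and our criterion $\bar\Lambda=1$ below is the form that theirs takes here. To our knowledge, neither the critical window nor the relaxation time of a Hebbian network has been determined.

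The first part of this work finds the critical window over the whole range of dilutions. It shows that the mean-field line and the Curie-Weiss law break down at two different points, $\theta=1/2$ and $\theta=1$.

The second part concerns dynamics at finite connectivity. There the ER picture fails at every temperature: we prove a superpolynomial lower bound on the relaxation time, and we show that its exponent is exact at all temperatures above the critical one.

\medskip
\emph{The model.}
Fix $\alpha,\gamma>0$ and $\theta\in[0,1]$, with $\gamma\le2$ if $\theta=0$. Let $L=\lfloor\alpha V\rfloor$, and let the entries $\xi_i^\mu\in\{0,1\}$, $i\le V$, $\mu\le L$, be independent with mean $q=\gamma/(2V^\theta)$. The \emph{community} $A_\mu=\{i:\xi_i^\mu=1\}$ has size $k_\mu$, with mean $d=Vq$. Node $i$ has $\rho_i$ attributes, with mean $\bar\rho=Lq$. The couplings are $J_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$, and the Gibbs measure on $\{\pm1\}^V$ is
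\[
\pi(\sigma)\propto\exp\Big(\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big)\propto\prod_\mu e^{\beta S_\mu^2/2},\qquad S_\mu=\sum_{i\in A_\mu}\sigma_i .
\]
We write $\langle\cdot\rangle$ for its averages, $\E$ and $\Pp$ for the disorder, and $M=V^{-1}\sum_i\sigma_i$. The normalization of the Hamiltonian is absorbed in $\beta$, which may depend on $V$. The critical line of Ref.~\cite{AB} then reads $\beta V\E J_{12}=1$, that is,
\[
\bmf=1/(\bar\rho d).
\]
Limits are taken as $V\to\infty$, ``w.h.p.'' means with probability tending to one, and $c,C$ are positive constants. We use Griffiths' inequalities freely: in a zero-field ferromagnet, correlations are nonnegative and increase with every coupling.

\medskip
\emph{A single community.}
For a community of size $k$, let $z$ have density proportional to $e^{-z^2/2}\cosh^k(\sqrt\beta z)$. Put $T=\tanh(\sqrt\beta z)$, and let $\ET$ be the average over $z$. By the Hubbard-Stratonovich transform, $e^{\beta S_\mu^2/2}$ is a constant multiple of
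\begin{equation}\label{eq:f}
f_\mu(\sigma)=\ET\prod_{i\in A_\mu}(1+T\sigma_i)=\sum_{B\subseteq A_\mu}\ET[T^{|B|}]\prod_{i\in B}\sigma_i .
\end{equation}
Define
\[
t_k=\ET T^2,\qquad w_k=k(k-1)t_k,\qquad D_k=\frac{w_k^2}{8}-\binom k4\ET T^4,\qquad
\Lambda=\frac1V\sum_\mu w_{k_\mu},\qquad\bar\Lambda=\E\Lambda .
\]
For $k\ge2$, $t_k<1$ is the correlation of two spins in an isolated community, so it increases with $k$ and with $\beta$. Let $\beta^*$ be the root of $\bar\Lambda(\beta)=1$. The \emph{critical window} is the range $\bar\Lambda=1+O(V^{-1/2})$.

\medskip
\emph{The critical window.}
The Gibbs law of $V^{1/4}M$ is a random probability measure on $\mathbb R$. Its convergence refers to the weak topology.

\smallskip\noindent
\textbf{Theorem 1.} \emph{Let $0\le\theta<1$. If $\sqrt V(\bar\Lambda-1)\to h\in\mathbb R$, the Gibbs law of $V^{1/4}M$ converges in probability to the law with density proportional to $\exp(hx^2/2-x^4/12)$. Moreover
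\[
\beta^*=\bmf\,[1-1/\bar\rho+O(\bar\rho^{-2}+V^{-1})],
\]
and at $\beta=\bmf$ there are three regimes:
\begin{itemize}
\item $\theta<1/2$: the limit above holds with $h=0$.
\item $\theta=1/2$: it holds with $h=2/(\alpha\gamma)$, so the density has two peaks.
\item $1/2<\theta<1$: $\bar\rho M^2\to3$ in probability, so $|M|\gg V^{-1/4}$.
\end{itemize}}

For $\theta=1$, let $K$ be a Poisson variable with mean $d=\gamma/2$. If $\alpha d^2>1$, which is the condition for percolation, let $\beta_c$ be the root of $\alpha\E w_K=1$. Otherwise put $\beta_c=\infty$. Notice that $\beta_c$ diverges at the percolation threshold, while $\bmf$ stays finite.

\smallskip\noindent
\textbf{Theorem 2.} \emph{Let $\theta=1$ and $\alpha d^2>1$. Evaluate at $\beta_c$ the constants
\[
\kappa=\alpha\E[w_Kt_K]<1,\qquad b=\alpha\E[K(K-1)^2t_K^2],\qquad v=\frac{b^2}{2(1-\kappa)},
\]
\[
\varsigma^2=\alpha\Var(w_K)+4v,\qquad u=\frac1{12}+\alpha\E D_K+\frac v2 .
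\]
If $\sqrt V(\bar\Lambda-1)\to h\in\mathbb R$, the Gibbs law of $V^{1/4}M$ converges in distribution to the random law with density proportional to
\[
\exp[(h+\varsigma G)x^2/2-ux^4],
\]
where $G$ is a standard Gaussian.}

\smallskip
Since $\varsigma>0$, no deterministic temperature in the window restores self-averaging.

We prove both theorems by conditioning on the sizes $k_\mu$, after which the communities are independent uniform subsets. Suppose first that $\theta<1$, $\beta\asymp d^{-2}$ and $k\le 2d$. Since $y^2/2-y^4/12\le\log\cosh y\le y^2/2$, the density of $z$ is proportional to $e^{-(1-k\beta)z^2/2}[1+O(k\beta^2z^4)]$. Hence $t_k=\beta[1+k\beta+O(d^{-2})]$. The event $|k_\mu-d|>d^{2/3}$ has superpolynomially small probability, so
\begin{equation}\label{eq:shift}
\bar\Lambda=\frac{\beta}{\bmf}\,[1+\beta d+O(d^{-2}+V^{-1})].
\end{equation}
As $\bmf d=1/\bar\rho$, this gives the expansion of $\beta^*$ and the two values of $h$ in Theorem~1.

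By monotonicity, $\bar\Lambda\to1$ forces $\beta\sim\bmf$ if $\theta<1$, and $\beta\to\beta_c$ if $\theta=1$. In the first case $\Var(w_{k_1})\to0$, so $\sqrt V(\Lambda-\bar\Lambda)\to0$ in probability. In the second, $\sqrt V(\Lambda-\bar\Lambda)$ tends to a centered Gaussian of variance $\alpha\Var(w_K)$. By Skorokhod's representation, it therefore suffices to treat deterministic sizes for which $\sqrt V(\Lambda-\bar\Lambda)$ converges, in the following two settings.
\begin{itemize}
\item[(D)] Diverging connectivity: $\beta\sim\bmf$, all $|k_\mu-d|\le d^{2/3}$, and $\sqrt V(\Lambda-\bar\Lambda)\to0$. Uniformly over these sizes, $kT$ tends to a centered Gaussian of variance $1/\alpha$, with all exponential moments bounded. Thus $w_k\to1/\alpha$ and $D_k\to0$. We put $\kappa=0$ and $u_0=1/12$.
\item[(F)] Finite connectivity: $\beta\to\beta_c$, and the empirical law of the sizes converges to that of $K$ with all its moments. We put $u_0=1/12+\alpha\E D_K$.
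\end{itemize}
In both settings $\Lambda\to1$ and $V^{-1}\sum_\mu w_{k_\mu}t_{k_\mu}\to\kappa$.

\medskip
\emph{Two moments at fixed magnetization.}
The Gibbs law of $M$ is proportional to
\[
Z(m)=2^{-V}\sum_{\sigma:\,M=m}\ \prod_\mu f_\mu(\sigma),
\]
and we set $Y(m)=Z(m)/\E Z(m)$. Let $\sigma,\sigma'$ have magnetization $m$ and overlap $R=V^{-1}\sum_i\sigma_i\sigma_i'$. For a community of size $k$, put $\phi_k=\E f_\mu(\sigma)$ and $\Phi_k=\E f_\mu(\sigma)f_\mu(\sigma')$. If its members were drawn with replacement, these averages would be
\[
\psi_k(m)=\ET(1+mT)^k,\qquad\Psi_k=\ET(1+mT+mT'+RTT')^k,
\]
where $T'$ is an independent copy of $T$.

\smallskip\noindent
\textbf{Lemma 1.} \emph{For all $k,\beta$ and real $m$, we have $D_k\ge0$ and
\[
1\le\psi_k\le e^{w_km^2/2},\qquad|\psi_k'/\psi_k|\le w_k|m|,\qquad\log\psi_k=\tfrac12w_km^2-D_km^4+O(w_k^3m^6).
\]}

\emph{Proof.} In an isolated community, $\psi_k(\tanh y)=\langle e^{yS_\mu}\rangle/\cosh^ky$. By the Lee-Yang theorem \cite{LY}, the numerator vanishes only for imaginary $y$. Every complex $m\ne\pm1$ is a value of $\tanh$, and $\psi_k(\pm1)>0$. So the even polynomial $\psi_k$ has only imaginary zeros, and $\psi_k(m)=\prod_l(1+\lambda_lm^2)$ with $\lambda_l>0$. Comparing coefficients gives $\sum\lambda_l=w_k/2$ and $\sum\lambda_l^2=2D_k$. All the claims follow. \done

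\smallskip\noindent
\textbf{Lemma 2.} \emph{We always have $\phi_k\le\psi_k$ and $\Phi_k\le\Psi_k$. In (D) and (F), if $m,R\to0$, then
\[
\prod_\mu\frac{\phi_{k_\mu}}{\psi_{k_\mu}}\to e^{-1/2},\qquad\limsup\prod_\mu\frac{\Phi_{k_\mu}}{\Psi_{k_\mu}}\le e^{-1-\kappa/2}.
\]}

\emph{Proof.} Write $(1+T\sigma_i)(1+T'\sigma_i')=1+y_i\ge0$, and let a bar denote the average over $i$. Maclaurin's inequality gives $\Phi_k\le\Psi_k$. Taking $T'=0$ gives $\phi_k\le\psi_k$.

Let $p_j$ be the average of $y_{i_1}\cdots y_{i_j}$ over distinct indices, so that $\Phi_k-\Psi_k=\sum_{j\ge2}\binom kj\ET(p_j-\bar y^j)$. For $j=2$,
\[
\ET(p_2-\bar y^2)=-\frac{\ET(\overline{y^2}-\bar y^2)}{V-1}=-(1+o(1))\frac{2t_k+t_k^2}{V}.
\]
For $j\ge3$, put $\hat y=2(|T|+|T'|)$ and $\delta=\max(|m|,|R|)$, so that $|y_i|\le\hat y$ and $|\bar y|\le\delta\hat y$. Express $\bar y^j$ as an average over $j$ independent indices. They take fewer than $j$ values with probability at most $j^2/V$, and fewer than $j-1$ values with probability at most $j^4/V^2$. Given that they take $j$ values, or $j-1$ values, the average is at most $(\delta+2j^2/V)\hat y^j$ in modulus, because its counterpart with replacement contains a factor $\bar y$. Therefore
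\[
|p_j-\bar y^j|\le Cj^4\hat y^j(\delta+1/V)/V .
\]
Now $\sum_j\binom kjj^4\ET\hat y^j\le C\,\ET e^{2k\hat y}$ is bounded in (D), and also in (F) for $k\le N$ with $N$ fixed. For these sizes $\psi_k,\Psi_k\to1$, and we obtain, uniformly,
\[
\frac{\Phi_k}{\Psi_k}=1-\frac{w_k(2+t_k)+o(1)}{2V},\qquad\frac{\phi_k}{\psi_k}=1-\frac{w_k+o(1)}{2V}.
\]
This settles (D). For $k>N$ in (F), we use $\Phi_k\le\Psi_k$ and $1-2k^2/V\le\phi_k/\psi_k\le1$. The lower bound holds for $|m|\le1/2$, because every sequence of $k$ signs is at least $1-2k^2/V$ times as likely without replacement as with it. Letting $N\to\infty$ completes the proof. \done

\smallskip
Let $I(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)=m^2/2+m^4/12+\cdots$, a series with positive terms. Stirling's formula and the two lemmas give, for $m\to0$,
\begin{equation}\label{eq:first}
\E Z(m)\sim\sqrt{\frac{2}{\pi eV}}\,\exp\Big[\tfrac12V(\Lambda-1)m^2-(u_0+o(1))Vm^4\Big].
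\end{equation}
For all $m$, all $\beta$ and all sizes they give
\begin{equation}\label{eq:tail}
\E Z(m)\le\exp\Big[\tfrac12V(\Lambda-1)m^2-\tfrac1{12}Vm^4\Big],
\end{equation}
and this bound gains a factor $CV^{-1/2}$ when $|m|\le1/2$.

For the second moment, let $\tilde\ET$ be $\ET$ tilted by $(1+mT)^k$, and put
\[
\tilde T=\frac{T}{1+mT},\qquad a_j(k)=\tilde\ET\tilde T^j,\qquad B_V=V^{-1/2}\sum_\mu k_\mu a_1(k_\mu)^2 .
\]
Since $ka_1=\psi_k'/\psi_k$, Lemma~1 gives $ka_1^2\le k(k-1)^2t_k^2m^2$, with asymptotic equality for bounded $k$ as $m\to0$. Hence
\begin{equation}\label{eq:B}
B_V=O(\sqrt Vm^2/d)\quad\text{in (D)},\qquad B_V=(b+o(1))\sqrt Vm^2\quad\text{in (F)}.
\end{equation}

\smallskip\noindent
\textbf{Lemma 3.} \emph{In (D) and (F), if $m\to0$, then $\E Y(m)^2\le Ce^{CB_V^2}$. If also $B_V\to B<\infty$, then
\[
\limsup\E Y(m)^2\le(1-\kappa)^{-1/2}\exp\Big[-\frac\kappa2+\frac{B^2}{2(1-\kappa)}\Big].
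\]}

\emph{Proof.} $\E Y^2$ is the average of $\prod_\mu\Phi_{k_\mu}/\phi_{k_\mu}^2$ over independent uniform $\sigma,\sigma'$ of magnetization $m$. Put $\eta=R-m^2\in[-1,1]$, $r=\sqrt V\eta$ and $\Xi=\sum_\mu\log(\Psi_{k_\mu}/\psi_{k_\mu}^2)$. By Lemma~2 the product is at most $Ce^\Xi$, and at most $e^{\Xi-\kappa/2+o(1)}$ for bounded $r$. We have the identity
\[
\Psi_k/\psi_k^2=\tilde\ET(1+\eta\tilde T\tilde T')^k=\sum_j\binom kj\eta^ja_j^2 .
\]
We claim that for each $\varepsilon>0$ there is $\delta>0$ such that, for large $V$,
\begin{equation}\label{eq:Xi}
\Xi\le B_Vr+(\kappa+\varepsilon)r^2/2\quad\text{if }|\eta|\le\delta,\qquad\qquad
\Xi\le V\eta^2/2+o(V)\quad\text{for all }\eta .
\end{equation}
In (D), $|a_j|\le j!\,k^{-j}\ET e^{2k|T|}$. The terms with $j\ge2$ thus sum to at most $C\eta^2\sum_{j=2}^kj!/k^j\le C\eta^2/k$, and both bounds follow.

In (F), fix a large $N$. For $k>N$, the inequality $0\le1+\eta\tilde T\tilde T'\le e^{\eta\tilde T\tilde T'}$ and Hoeffding's lemma give $\log(\Psi_k/\psi_k^2)\le k\eta a_1^2+k^2\eta^2$. For $k\le N$ we have $a_j=\ET T^j+o(1)$, so the terms with $j\ge2$ sum to $(w_kt_k/2+o(1))\eta^2+O(|\eta|^3)$. Since $V^{-1}\sum_{k_\mu>N}k_\mu^2$ is small, the first bound follows. The odd moments of $T$ vanish and the even ones lie in $[0,1]$. So for $k\le N$ we also have $\Psi_k/\psi_k^2\le\psi_k(\eta)+o(1)$, and Lemma~1 with $\Lambda\to1$ gives the second bound.

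It remains to compare (\ref{eq:Xi}) with the law of $\eta$. The pair $(\sigma_i,\sigma_i')$ takes the value $(s,s')$ with frequency $[(1+sm)(1+s'm)+ss'\eta]/4$. Let $\mathcal I$ be the mutual information of this distribution. By Stirling's formula, a value of $\eta$ has probability at most $V^Ce^{-V\mathcal I}$, and at most $CV^{-1/2}e^{-V\mathcal I}$ if $|\eta|\le1/2$. Pinsker's inequality gives $\mathcal I\ge\eta^2/2$, and $\mathcal I=I(\eta)+o(1)$ uniformly.

The range $|\eta|>\delta$ therefore contributes at most $e^{-V\delta^4/12+o(V)}$. The rest is at most $CV^{-1/2}\sum_r\exp[B_Vr-(1-\kappa-\varepsilon)r^2/2]$, where $r$ has spacing $4/\sqrt V$. This proves the first assertion, and it gives uniform integrability when $B_V$ is bounded. The hypergeometric variable $r$ tends to a standard Gaussian $G$, so $\limsup\E Y^2\le e^{-\kappa/2}\E e^{BG+\kappa G^2/2}$, which is the second assertion. \done

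\smallskip
Below, $m_x$ is the point of $1+(2/V)\mathbb Z$ nearest to $xV^{-1/4}$. Sums over $m$ then become integrals over $x$.

\medskip
\emph{Diverging connectivity.}
We now prove Theorem~1. At $m=m_x$, Eq.~(\ref{eq:B}) gives $B_V\to0$, so $\E|Y(m_x)-1|\to0$. By Eqs.~(\ref{eq:first}) and (\ref{eq:tail}) and dominated convergence,
\[
\E\int\Big|\sqrt{\pi eV/2}\,Z(m_x)-e^{hx^2/2-x^4/12}\Big|\,dx\to0 .
\]
This proves the limit law, and with Eq.~(\ref{eq:shift}) it proves the first two regimes.

Let $1/2<\theta<1$ and $\beta=\bmf$. Then $\Lambda-1\sim1/\bar\rho$, and $V/\bar\rho^2$ grows as a power of $V$. In terms of $y=\bar\rho m^2$, the exponent in Eq.~(\ref{eq:tail}) is
\[
(V/\bar\rho^2)\,[(1+o(1))y/2-y^2/12].
\]
The function $y/2-y^2/12$ has its unique maximum $3/4$ at $y=3$. Choose $m$ with $\bar\rho m^2\to3$. By Eq.~(\ref{eq:first}), $\log\E Z(m)=(3/4+o(1))V/\bar\rho^2$. By Markov's inequality for the other magnetizations, it suffices to show that $\log Y(m)\ge-o(V/d^2)$ w.h.p.

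Here $B_V=O(\sqrt V/d^2)$. If $\theta<3/4$, this tends to zero and $Y(m)\to1$ in probability. If $\theta\ge3/4$, we combine the second moment with concentration, as in Ref.~\cite{Frieze}. Lemma~3 and the Paley-Zygmund inequality give $\Pp(Y\ge1/2)\ge ce^{-CV/d^4}$. Reveal the $O(Vd)$ members of the communities one at a time. Two outcomes of a step can be coupled by a transposition within that community, which changes $\log Y$ by at most $2\beta k_\mu=O(1/d)$. Azuma's inequality gives
\[
\Pp(|\log Y-\E\log Y|>s)\le2e^{-cs^2d/V}.
\]
The two estimates force $\E\log Y\ge-CV/d^{5/2}$, and the fluctuations are of order at most $\sqrt{V/d}$. Both quantities are $o(V/d^2)$, because $d^4=O(V)$. \done

\medskip
\emph{Finite connectivity.}
In setting (F), $Y$ does not concentrate, and we must identify its fluctuations. We use small subgraph conditioning \cite{RW}, with the idea of Ref.~\cite{PS} that paths have to be counted along with cycles. Our paths run through communities, and we center them so that different lengths are asymptotically orthogonal.

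List the members of each community in random order, and call the positions \emph{slots}. A \emph{link} $e$ is a pair of slots in different communities, and $\mathbf 1_e$ indicates that they hold the same node. Fix $N$ and consider only communities of size between $2$ and $N$. For $2\le n\le N$, a \emph{chain} of length $n$ is a set of disjoint links joining $n$ distinct communities into a path. A \emph{ring} joins them into a cycle.

The type $\tau$ of a ring is its multiset of sizes, and $\delta_\tau$ is the product of $t_k(\beta_c)$ over these sizes. The weight $\omega$ of a chain is the analogous product, multiplied by $(k-1)(k'-1)$, where $k,k'$ are the sizes at its two ends. Put
\[
Q_\tau=\sum_{\text{rings of type }\tau}\ \prod_e\mathbf 1_e,\qquad
U=V^{-1/2}\sum_{\text{chains}}\omega\prod_e(\mathbf 1_e-1/V).
\]
Let $\nu_\tau$ be the limit of $V^{-n}$ times the number of rings of type $\tau$, and let $v_N=\lim\sum_{\text{chains}}\omega^2V^{-n}$. A ring can be traversed in $2n$ ways and a chain in two, so
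\begin{equation}\label{eq:count}
\sum_\tau\nu_\tau\delta_\tau^2=\sum_{n=2}^N\frac{\kappa_N^n}{2n},\qquad v_N=\frac{b_N^2}{2}\sum_{n=2}^N\kappa_N^{n-2},
\end{equation}
where $\kappa_N,b_N$ are $\kappa,b$ restricted to $K\le N$.

\smallskip\noindent
\textbf{Lemma 4.} \emph{Under $\Pp$, the variables $Q_\tau$ and $U$ converge jointly to independent variables with laws $\mathrm{Poisson}(\nu_\tau)$ and $\mathcal N(0,v_N)$. Under $\Pp_x=Y(m_x)\Pp$, the same holds with laws $\mathrm{Poisson}(\nu_\tau(1+\delta_\tau))$ and $\mathcal N(x^2v_N,v_N)$.}

\emph{Proof.} These statistics do not depend on the labels of the nodes. Under $\Pp_x$ we may therefore fix $\sigma$ of magnetization $m=m_x$ and draw the communities independently, with densities $f_\mu(\sigma)/\phi_{k_\mu}$. By Eq.~(\ref{eq:f}), one slot and two slots of a community have laws
\[
p(i)=\frac{1+(k-1)t_km\sigma_i+O(V^{-1/2})}{V},\qquad
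P(i,j)=\frac{1+t_k\sigma_i\sigma_j+o(1)}{V^2}\quad(i\ne j),
\]
with $P(i,i)=0$. Under $\Pp$ the terms containing $t_k$ are absent.

\emph{Means.} Under $\Pp_x$ a ring is present with probability $\mathrm{tr}(P_1\cdots P_n)=V^{-n}(1+\delta_\tau+o(1))$. Let $\Pi$ be the orthogonal projection that removes constant vectors. Then $V\Pi P\Pi=t_k\sigma\sigma^\top/V+o(1)$ in operator norm. So a chain has
\[
\E_x\prod_e(\mathbf 1_e-1/V)=p_1^\top\Pi P_2\Pi\cdots P_{n-1}\Pi p_n=V^{-(n-1)}[\omega m^2+o(V^{-1/2})].
\]
Summing gives the stated means, and likewise under $\Pp$.

\emph{Higher cumulants.} The rest of the argument applies to both measures. A set $E$ of links splits the slots it uses into connected classes. Let $\rk E$ be the number of these slots minus the number of classes. This is the rank in a graphic matroid, so it is subadditive. Any $j$ slots take prescribed values with probability $O(V^{-j})$, so all the links of $E$ hold with probability $O(V^{-\rk E})$.

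Let $H(E)$ be the bipartite multigraph on communities and classes with one edge for each slot used. If $H(E)$ is a forest, the probability above is $(1+o(1))V^{-\rk E}$. Indeed, every leaf is a community with a single slot in use, and we can integrate out the leaves one at a time.

Expand a joint cumulant as a sum over tuples of chains and rings, and let $E$ be the union of a tuple. By independence, only connected $H(E)$ contribute. If $H(E)$ has $n$ communities and $g$ independent cycles, then $\rk E=n-1+g$. Expand further in moments and in powers of $1/V$. By subadditivity, every term is $O(V^{-\rk E})$. There are finitely many shapes of tuples, and each occurs $O(V^n)$ times. So a shape containing $j$ chains contributes
\[
O(V^{1-g-j/2}).
\]
A ring forces $g\ge1$. Apart from the mean of $U$, only two cases survive.

In the first, there are only rings and $g=1$. All degrees in $H(E)$ are then at least two, so $H(E)$ is a cycle and the rings coincide. This gives the cumulants of independent Poisson variables.

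In the second, there are two chains and $g=0$. By the estimate for forests, their covariance agrees up to $o(V^{-\rk E})$ with its value for independent uniform slots. That value is zero unless both chains use the same slots. If they do so with different links, there are fewer than $n-1$ classes on $2(n-1)$ slots, and then $g>0$. So the chains coincide, and the variance of $U$ tends to $v_N$.

The limit laws are determined by their moments, which completes the proof. \done

\smallskip
We now prove Theorem~2. Let $\E_\infty$ denote the average over the first limit law of Lemma~4. The second limit law has the following density with respect to the first:
\[
W_{N,x}=W_N\,e^{x^2U-x^4v_N/2},\qquad W_N=\prod_\tau(1+\delta_\tau)^{Q_\tau}e^{-\nu_\tau\delta_\tau}.
\]
By Eq.~(\ref{eq:count}), as $N\to\infty$,
\[
\E_\infty W_{N,x}^2=\exp\Big(\sum_\tau\nu_\tau\delta_\tau^2+v_Nx^4\Big)\ \uparrow\ \Gamma(x):=(1-\kappa)^{-1/2}e^{-\kappa/2+vx^4}.
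\]
By Eq.~(\ref{eq:B}), $\Gamma(x)$ is exactly the bound of Lemma~3 at $m=m_x$. Let $F_x=\min(W_{N,x},N')$, a bounded continuous function of $(Q,U)$. Since $\E[Y(m_x)F_x]=\E_xF_x$, Lemmas~3 and~4 give
\[
\limsup\E(Y(m_x)-F_x)^2\le\Gamma(x)-\E_\infty W_{N,x}^2+\E_\infty(W_{N,x}-F_x)^2 .
\]
The right side is at most $\Gamma(x)$, and it vanishes as $N'\to\infty$ and then $N\to\infty$. Also $\E|Y(m_x)-F_x|\le1+N'$. By dominated convergence, we may therefore replace $Y(m_x)$ by $F_x$ in integrals over bounded ranges of $x$. Equation~(\ref{eq:tail}) controls the remaining range.

Under the limit law, $\log W_N$ is a sum of independent terms whose means and variances are $O(\nu_\tau\delta_\tau^2)$. Hence $W_N$ converges almost surely to some $W>0$. Put $h'=\lim\sqrt V(\Lambda-1)$. Jointly for finitely many bounded continuous $\chi$, Eq.~(\ref{eq:first}) now gives
\[
\sqrt{\pi eV/2}\int\chi(x)Z(m_x)\,dx\ \Longrightarrow\ W\int\chi(x)\exp\Big[\Big(\frac{h'}2+\sqrt v\,G\Big)x^2-\Big(u_0+\frac v2\Big)x^4\Big]dx .
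\]
The factor $W$ cancels on normalizing. When the sizes are made random again, $h'$ becomes a Gaussian of mean $h$ and variance $\alpha\Var(w_K)$, independent of $G$. \done

\medskip
\emph{Relaxation.}
From now on $\theta=1$, $\beta>0$ is fixed, and the sizes are random. In Glauber dynamics each spin is resampled at rate one from its conditional law. The relaxation time is $\trel=\sup_g\Var_\pi(g)/\mathcal E_\pi(g)$, where
\[
\mathcal E_\pi(g)=\sum_{\{\sigma,\sigma'\}}\frac{\pi(\sigma)\pi(\sigma')}{\pi(\sigma)+\pi(\sigma')}\,[g(\sigma)-g(\sigma')]^2
\]
and the sum is over pairs that differ in one spin. Put $\ell=\log V/\log\log V$.

\smallskip\noindent
\textbf{Theorem 3.} \emph{Let $\theta=1$, and fix $\alpha,\gamma,\beta,\varepsilon>0$. The following hold w.h.p.
\begin{itemize}
\item For every $\beta$: $\log\trel\ge(\beta/2-\varepsilon)\ell^2$.
\item For $\beta<\beta_c$: $\log\trel\le(\beta/2+\varepsilon)\ell^2$.
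\item For $\beta>\beta_c$: $\log\trel\ge V^{1/2-\varepsilon}$.
\end{itemize}}

We begin with the lower bounds. The largest community $A_\mu$ has size $k=(1+o(1))\ell$ w.h.p., by the usual binomial tail estimates. The couplings that other communities attach to its spins total at most $\sum_{\nu\ne\mu}|A_\nu\cap A_\mu|k_\nu$. Given the sizes, this sum has mean at most $k\sum_\nu k_\nu^2/V$, so it is $o(k^2)$ w.h.p. Fix the spins outside $A_\mu$ and compare with the state in which all spins of $A_\mu$ are $+1$. This gives
\[
\pi(|S_\mu|\le1)\le2^ke^{-\beta k^2/2+o(k^2)}.
\]
The function $g=\mathrm{sign}\,S_\mu$ has variance $1-o(1)$, while $\mathcal E_\pi(g)\le4k\,\pi(|S_\mu|\le1)$. The first bound follows.

Let $\beta>\beta_c$, and choose $\alpha'<\alpha$ whose critical value is still below $\beta$. Let $\langle\cdot\rangle'$ refer to the first $\lfloor\alpha'V\rfloor$ communities. By Theorem~2 and Griffiths' inequalities, $\langle M^2\rangle'\ge V^{-1/2-\varepsilon/3}$ w.h.p.; we may assume $\varepsilon<1/2$. By Eq.~(\ref{eq:f}), their partition function $Z=\sum_mZ(m)$ is at least one. Each further community of size at least two multiplies $Z$ by at least $1+t_2\langle\sigma_i\sigma_j\rangle'$, where $\{i,j\}$ is a random pair of its members. These pairs are independent and uniform, so Chebyshev's inequality gives $\log Z\ge V^{1/2-\varepsilon/2}$ w.h.p.\ for the full network. By Eq.~(\ref{eq:tail}), $\sum_{|m|\le1/V}Z(m)\le V$ w.h.p. The test function $\mathrm{sign}\,M$ now gives the third bound.

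The upper bound needs two facts about the network.

\smallskip\noindent
\textbf{Lemma 5.} \emph{If $\beta<\beta_c$, then w.h.p.\ $\chi_*:=\max_i\sum_j\langle\sigma_i\sigma_j\rangle\rho_j\le C\log V$.}

\emph{Proof.} We first study a branching process. Each node $v$ has $\rho_v\sim\mathrm{Bin}(L,q)$ child communities, and each community has $\mathrm{Bin}(V,q)$ child nodes. The size of a community is one plus its number of children. Let $y_v\le1$ be the product of the $t_k$ on the path from the root $o$ to $v$, and let $X_n$ be the sum of $y_v$ over the nodes of generation $n$.

We have $\E X_1\to\alpha\E w_K<1$, and $X_1$ and $\rho_o$ have bounded exponential moments. So there are $\lambda<1$ and $\delta,s_0>0$ with
\begin{equation}\label{eq:mgf}
\E e^{s[X_1+\delta(\rho_o+2)]}\le e^{\lambda s}\qquad(0\le s\le s_0).
\end{equation}
Hence $\exp\{s_0[X_n+\delta\sum_{|v|<n}y_v(\rho_v+2)]\}$ is a supermartingale. Let $r=2\lfloor c_0\log V\rfloor$, where $c_0>0$ is any fixed constant. We claim that, except with probability $O(V^{-4})$,
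\begin{equation}\label{eq:GW}
\sum_vy_v(\rho_v+2)\le C\log V,\qquad\sum_{n=r}^{4r}X_n\le V^{-c}.
\end{equation}
The first bound follows from the supermartingale. For the second, note that $\E\sum_{|v|=n}y_v^p=\lambda_p^n$, where $\limsup_V\lambda_p\to0$ as $p\to\infty$ because each $t_k<1$. Fix $p$ with $\lambda_p^{r/2}\le V^{-5}$. Except with probability $V^{-4}$, all weights in generation $r/2$ are then at most $V^{-1/p}$. Condition on such a generation, and put $s=s_0V^{1/p}$. Iterating Eq.~(\ref{eq:mgf}) gives
\[
\E e^{sX_n}\le\exp(s\lambda^{n-r/2}X_{r/2}).
\]
When $X_{r/2}\le C\log V$, Markov's inequality yields the second bound.

Now let $\mathcal B$ be the bipartite graph with an edge $(i,\mu)$ whenever $\xi_i^\mu=1$. Consider the breadth-first tree from a given node, either in $\mathcal B$ or in $\mathcal B$ with one prescribed entry of $\xi$ set to zero. It can be coupled as a subtree of the branching process. There are $O(V^3)$ such trees, so w.h.p.\ all of them satisfy Eq.~(\ref{eq:GW}).

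If $c_0$ is small, then w.h.p.\ every ball of radius $8r$ in $\mathcal B$ has at most one cycle. Otherwise $\mathcal B$ would contain a path of length $O(r)$ with two extra edges among its vertices, and the expected number of those is at most $e^{O(r)}/V$.

Let $\langle\cdot\rangle_i$ refer to the communities in the ball of radius $2r$ around $i$, and expand by Eq.~(\ref{eq:f}). The denominator of $\langle\sigma_i\sigma_j\rangle_i$ is at least one. For $j\ne i$, the numerator is a sum over the edge sets whose odd vertices are exactly $i$ and $j$. There are at most two such sets, and each contains a path from $i$ to $j$. Since $\ET T^{2n}\le t_k$ for $n\ge1$,
\[
\langle\sigma_i\sigma_j\rangle_i\le2\max_{\text{paths }i\to j}\ \prod_{\mu\in\text{path}}t_{k_\mu}.
\]
If the ball is a tree, these paths are branches of the breadth-first tree. Otherwise, let $e_1,e_2$ be the two cycle edges at the vertex of the cycle closest to $i$. A path from $i$ in the ball avoids one of them, and its length is at most $6r+1$. So it is a branch of the breadth-first tree in $\mathcal B-e_1$ or in $\mathcal B-e_2$. Restoring the missing edge raises its weight by a factor of at most $1/t_2$, and $\rho_j$ exceeds the number of children of $j$ by at most two. Let $\partial$ be the set of nodes at distance exactly $2r$ from $i$. Equation~(\ref{eq:GW}) gives
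\[
\sum_{j:\,\mathrm{dist}(i,j)<2r}\langle\sigma_i\sigma_j\rangle_i\,\rho_j\le C\log V,\qquad\sum_{l\in\partial}\langle\sigma_i\sigma_l\rangle_i\le\frac12 .
\]

Finally we use the Simon-Lieb inequality \cite{Lieb}. Suppose a zero-field ferromagnetic pair Hamiltonian is a sum of two such Hamiltonians, on spin sets $P\ni i$ and $P'\ni j$. Then $\langle\sigma_i\sigma_j\rangle\le\sum_{l\in P\cap P'}\langle\sigma_i\sigma_l\rangle_P\langle\sigma_l\sigma_j\rangle$, where $\langle\cdot\rangle_P$ uses only the first Hamiltonian. Let $P$ be the ball, and let $P'$ consist of $\partial$, the exterior and $j$. Multiplying by $\rho_j$ and summing gives $\chi_*\le C\log V+\chi_*/2$. \done

\smallskip
Call a community \emph{large} if its size exceeds $N$, and \emph{small} otherwise. A \emph{cluster} is a maximal family of large communities connected through intersections.

\smallskip\noindent
\textbf{Lemma 6.} \emph{For every $\varepsilon>0$ there is $N$ such that, w.h.p., every cluster has $\sum k_\mu^2\le(1+\varepsilon)\ell^2$.}

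\emph{Proof.} Given their sizes, $n$ communities intersect along a prescribed spanning tree with probability at most $\prod_{\text{edges}}k_\mu k_\nu/V$. By Cayley's formula, the sum over all trees is
\[
V^{1-n}\Big(\prod k_\mu\Big)\Big(\sum k_\mu\Big)^{n-2}\le V^{1-n}\,n!\prod k_\mu e^{k_\mu}.
\]
Fix a small $\delta>0$, and sum $\exp[(1-\delta)\sum k_\mu\log k_\mu]$ over all connected families of large communities. Since $\Pp(k_\mu=k)\le d^k/k!$, the mean of this sum is at most
\[
V\sum_{n\ge1}\Big(\alpha\sum_{k>N}\frac{ke^kd^kk^{(1-\delta)k}}{k!}\Big)^n\le V
\]
for large $N$. So w.h.p.\ every cluster has $(1-\delta)\sum k_\mu\log k_\mu\le(1+\delta)\log V$. Its largest size $k$ is then at most $(1+O(\delta))\ell$, and
\[
\sum k_\mu^2\le\frac{k}{\log k}\sum k_\mu\log k_\mu\le(1+O(\delta))\ell^2 .
\]
Taking $\delta$ small proves the lemma. \done

\smallskip
To finish, we perform the Hubbard-Stratonovich transform gradually, and only on the small communities. This is stochastic localization, used as in Refs.~\cite{CE,BD}; leaving the exceptional part of a random graph untouched is an idea of Ref.~\cite{LMRW}. We need the inequality of Ding, Song and Sun \cite{DSS}: in an Ising ferromagnet with arbitrary real external fields, $\Cov(\sigma_i,\sigma_j)$ is at most its zero-field value. This covariance is also nonnegative, by the FKG inequality.

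Let $\mathbf S$ be the vector of the $\sqrt\beta S_\mu$ over small $\mu$. Draw $\sigma$ from $\pi$, and observe $\mathbf z_s=s\mathbf S+\mathbf B_s$ for $0\le s\le1$, where $\mathbf B$ is an independent standard Brownian motion. The conditional law of $\sigma$ at time $s$ is
\[
\pi_s\propto\pi\,\exp(\mathbf z_s\cdot\mathbf S-s|\mathbf S|^2/2).
\]
This is a ferromagnet in external fields, with couplings no larger than those of $\pi$. Bounding the operator norm by the largest row sum, we get $\|\Cov_{\pi_s}(\mathbf S)\|\le\beta N\chi_*$. The martingale $\pi_s(g)$ has quadratic variation $|\Cov_{\pi_s}(g,\mathbf S)|^2ds$, so
\[
\frac{d}{ds}\,\mathbf E\,\Var_{\pi_s}(g)=-\mathbf E\,|\Cov_{\pi_s}(g,\mathbf S)|^2\ge-\beta N\chi_*\,\mathbf E\,\Var_{\pi_s}(g),
\]
where $\mathbf E$ averages over the observation. Thus $\Var_\pi(g)\le e^{\beta N\chi_*}\mathbf E\,\Var_{\pi_1}(g)$.

In $\pi_1$ only the large communities interact, so $\pi_1$ is a product over clusters and single spins. On a cluster, its density with respect to a measure of independent spins varies by a factor of at most $\exp(\frac\beta2\sum k_\mu^2)$. Independent spins have relaxation time one. Comparing variances and Dirichlet forms shows that this factor bounds the relaxation time of the cluster. The relaxation time of a product is the largest among its factors, so Lemma~6 gives
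\[
\Var_{\pi_1}(g)\le e^{\beta(1+\varepsilon)\ell^2/2}\,\mathcal E_{\pi_1}(g).
\]
The function $xy/(x+y)$ is concave and $\mathbf E\pi_1=\pi$, so $\mathbf E\,\mathcal E_{\pi_1}(g)\le\mathcal E_\pi(g)$. With Lemma~5 we conclude that
\[
\log\trel\le\tfrac\beta2(1+\varepsilon)\ell^2+C\beta N\log V .
\]
Since $\log V=o(\ell^2)$ and $\varepsilon$ is arbitrary, Theorem~3 is proved. \done

\medskip
Two dynamical questions remain. At $\beta=\beta_c$ we have only the lower bound on $\trel$. For $\beta>\beta_c$ our bound shows that the quasi-polynomial law ends at the static transition, but we expect the true order of $\log\trel$ to be $V$, and we have not proved this.

\begin{thebibliography}{99}
\bibitem{AB} E. Agliari and A. Barra, \emph{A Hebbian approach to complex network generation}, arXiv:1009.1343.
\bibitem{BA} A. Barra and E. Agliari, \emph{Equilibrium statistical mechanics on correlated random graphs}, arXiv:1009.1345.
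\bibitem{KSS} M. Karo\'nski, E. R. Scheinerman and K. B. Singer-Cohen, Combin. Probab. Comput. \textbf{8}, 131 (1999).
\bibitem{BM} A. Basak and S. Mukherjee, Probab. Theory Relat. Fields \textbf{168}, 557 (2017).
\bibitem{EN} R. S. Ellis and C. M. Newman, Z. Wahrsch. Verw. Gebiete \textbf{44}, 117 (1978).
\bibitem{KLS} Z. Kabluchko, M. L\"owe and K. Schubert, arXiv:1911.10624.
\bibitem{DM} N. Deb and S. Mukherjee, Ann. Appl. Probab. \textbf{33}, 1961 (2023).
\bibitem{PS} K.-I. Prodromidis and A. Sly, \emph{Distribution of the magnetization of the critical Ising model on sparse random graphs}, arXiv:2603.28702.
\bibitem{MS} E. Mossel and A. Sly, Ann. Probab. \textbf{41}, 294 (2013).
\bibitem{Yoon} S. Yoon, A. V. Goltsev, S. N. Dorogovtsev and J. F. F. Mendes, arXiv:1106.4925.
\bibitem{LY} T. D. Lee and C. N. Yang, Phys. Rev. \textbf{87}, 410 (1952).
\bibitem{Frieze} A. M. Frieze, Discrete Math. \textbf{81}, 171 (1990).
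\bibitem{RW} R. W. Robinson and N. C. Wormald, Random Struct. Algorithms \textbf{3}, 117 (1992); S. Janson, Combin. Probab. Comput. \textbf{4}, 369 (1995).
\bibitem{Lieb} E. H. Lieb, Commun. Math. Phys. \textbf{77}, 127 (1980).
\bibitem{CE} Y. Chen and R. Eldan, arXiv:2203.04163.
\bibitem{BD} R. Bauerschmidt and B. Dagallier, Commun. Pure Appl. Math. \textbf{77}, 2568 (2024).
\bibitem{LMRW} K. Liu, S. Mohanty, A. Rajaraman and D. X. Wu, arXiv:2405.06616.
\bibitem{DSS} J. Ding, J. Song and R. Sun, Probab. Theory Relat. Fields \textbf{186}, 477 (2023).
\end{thebibliography}

\end{document}
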